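# Half-exponential stabilization of an infinite dimensional quantum stochastic system: the optimal global almost sure rate for Diophantine phase shifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast feedback can drive the ideal, untruncated photon box to a Fock state when one almost sure rate must serve all initial states. Let $\varepsilon_k$ be the infidelity after $k$ steps, and let $h$ be an increasing $C^1$ solution of $h(h(x))=e^x$. Suppose the phase shift per photon is an irrational multiple of $\pi$. Then, for almost every initial state under an explicit Gaussian perturbation of any given state, no feedback achieves $\varepsilon_k=O(1/h(k^\lambda))$ with positive probability for any $\lambda>1$. This holds even if the controller knows the state and uses unbounded pulses, and it excludes all exponential and stretched exponential rates. Conversely, assume a Diophantine condition that holds for almost every phase shift. Then for each $0<\lambda<1$, a bounded randomized output feedback achieves $\varepsilon_k=o(1/h(k^\lambda))$ almost surely from every initial state.

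## 1. Introduction

This paper concerns the speed at which a discrete-time Markov process on the unit sphere of Fock space can be steered to a photon-number state $|\bar n\rangle$. The process describes the photon box, a cavity that is probed by quantum non-demolition (QND) measurements and driven by coherent pulses [1].

Somaraju, Mirrahimi and Rouchon [2] studied this system without a photon-number cutoff. Their Lyapunov function $V$ grows like the logarithm of the photon number. Given $C$ and $\epsilon$, they obtain a state feedback for which every initial law with $\mathbb E[V]\le C$ has limit laws giving mass at least $1-\epsilon$ to the target. The result is semi-global and approximate, and it gives no rate. We ask how strong a global and exact version of it can be.

Finite-dimensional theory suggests an exponential rate. Repeated QND measurements collapse the state exponentially fast [3]. The truncated photon box has negative closed-loop Lyapunov exponents [4], and Amini, Bompais and Pellegrini [5] prove exponential feedback stabilization for a general class of finite-dimensional systems. In infinite dimensions, [6, 7] study uncontrolled measurements. Silveira, Pereira da Silva and Rouchon [8] prove almost sure convergence, without a rate, for a different actuator and initial states of bounded photon number.

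We show that the answer on the full Fock space is *half-exponential* (Theorem 3.1). Such a rate is faster than every power of $k$ and slower than every $\exp(-k^b)$, $b>0$. The lower bound needs only the irrationality assumption of [2], and it applies to initial laws admitted there. The matching feedback needs a Diophantine condition and a source of randomness, but no knowledge of the initial state. Half-exponential functions were constructed by Kneser [9], and they also occur in circuit lower bounds [10].

Several tools come from earlier work. Switching between two control modes is used in [1, 11], and noise as a control input in [12]. Contraction of the Bhattacharyya coefficient over blocks of measurements is used in [5]. Running a filter from a full-rank guess is the separation principle of [4]. Lemma 2.2 is a Combes–Thomas estimate [13]. The new ingredients are a trade-off between early and late accuracy (Theorem 3.2) and a contraction estimate that is uniform over all high photon numbers (Lemma 3.6).

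### 1.1 Outline

Section 2 describes the model and collects elementary estimates. Section 3 states the results, then proves the lower bound and the convergence of the feedback. Section 4 concludes.

## 2. Definitions and System Description

### 2.1 Notation

The Fock space $\mathcal H$ has orthonormal basis $\{|n\rangle:n\ge0\}$, annihilation operator $a$ and number operator $N=a^\dagger a$. The spectral projections of $N$ are written $P_{<r}$ and $P_{\ge r}$. We fix a target $\bar n\ge0$ and put $\Pi=I-|\bar n\rangle\langle\bar n|$.

The $d$-th largest singular value of an operator $A$ is $\sigma_d(A)$. The distance from a real number $y$ to $\mathbb Z$ is $\|y\|_{\mathbb Z}$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Half-exponential functions

Throughout, $h:[0,\infty)\to[0,\infty)$ is any increasing $C^1$ function with $h(h(x))=e^x$, for instance the one in [9]. We write $\ell=h^{-1}$.

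**Lemma 2.1.** *We have $h=e^{\ell}$ on $[1,\infty)$. For fixed $b,c>0$, as $x\to\infty$,*
$$\ell(x)=x^{o(1)},\qquad \ln x=\ell(x)^{o(1)},\qquad \ell(cx^b)=\ell(x)^{1+o(1)}.$$

*Proof.* The chain rule gives $h'>0$. Also $h(x)>x$, since $h(x)\le x$ would give $e^x\le x$. In particular $h(0)<h(h(0))=1$. So $\ell$ is $C^1$ on $[1,\infty)$, with $0<\ell(x)<x$ and $\ell(e^x)=h(x)=e^{\ell(x)}$. Differentiating,
$$\ell'(e^x)=e^{-(x-\ell(x))}\ell'(x).$$
The gap $x-\ell(x)$ does not decrease when $x$ is replaced by $e^x$, so it is bounded below by its positive minimum on $[1,e]$. Iterating from that interval gives $\ell'(x)\to0$.

Hence $\ln\ell(x)=\ell(\ln x)=o(\ln x)$, which is the first claim. The second follows because $\ln x=\ell(\ell(x))$. Next,
$$\ln\ell(by)-\ln\ell(y)=\ell(\ln y+\ln b)-\ell(\ln y)\to0\qquad(y\to\infty).$$
Therefore $\ln\ell(cx^b)=\ell(b\ln x+\ln c)\sim\ell(\ln x)=\ln\ell(x)$. ∎

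### 2.3 Discrete-time Markov process

The model is that of [2]. For real $\theta,\phi,\alpha$, set
$$M_g=\cos(\theta+N\phi),\qquad M_e=\sin(\theta+N\phi),\qquad D_\alpha=\exp\{\alpha(a^\dagger-a)\}.$$
We write $M_s(n)$ for the eigenvalue of $M_s$ on $|n\rangle$, and $p_n=M_g(n)^2$.

At step $k\ge1$ the outcome $s_k\in\{g,e\}$ occurs with probability $\|M_{s_k}\psi_{k-1}\|^2$. A pulse $\alpha_k$ is then applied, so that
$$\psi_k=\frac{K_k\psi_0}{\|K_k\psi_0\|},\qquad K_k=D_{\alpha_k}M_{s_k}\cdots D_{\alpha_1}M_{s_1}.$$
The infidelity is $\varepsilon_k=\|\Pi\psi_k\|^2$. A density operator $\rho$ evolves likewise, through $K_k\rho K_k^\dagger$. Whenever $M_{s_k}(\bar n)\neq0$, we put
$$R_k=M_{s_k}/M_{s_k}(\bar n).$$

**Definition 2.1.** A *feedback* is a measurable rule that computes $\alpha_k\in\mathbb R$ from $\psi_0$, the outcomes $s_1,\dots,s_k$ and an independent random seed. An *output feedback* is one that does not use $\psi_0$.

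This definition includes every state feedback.

### 2.4 Some useful estimates

For an integer $r\ge1$ we have $\|(a^\dagger-a)P_{<r}\|\le2\sqrt r$, and so
$$\|(D_\alpha-I)x\|\le2|\alpha|\sqrt r\,\|x\|+2\|P_{\ge r}x\|.\tag{1}$$
For probability vectors $\mathsf P,\mathsf Q$, the Cauchy–Schwarz inequality gives
$$\Big(\sum\sqrt{\mathsf P\mathsf Q}\Big)^2\le1-\Big(\tfrac12\sum|\mathsf P-\mathsf Q|\Big)^2.\tag{2}$$

**Lemma 2.2.** *Let $r<r'$, and let $P,P'$ be $P_{<r},P_{\ge r'}$ in either order. Put $\vartheta=\exp(4S+\sqrt r-\sqrt{r'})$. For fixed pulses with $\sum|\alpha_i|\le S$,*
$$\sum_{s_1,\dots,s_k}\|P'K_kPx\|^2\le\vartheta^2\|x\|^2.$$
*Moreover, $\|P'KP\|\le\vartheta$ for every product $K$, in any order, of measurement operators and displacements of total amplitude at most $S$.*

*Proof.* Let $W=\exp(\pm\min(\sqrt N,\sqrt{r'}))$. The difference $W(a^\dagger-a)W^{-1}-(a^\dagger-a)$ is a sum of two weighted shifts. Their weights have modulus at most $\sqrt{n+1}\,(e^{1/\sqrt{n+1}}-1)\le2$. The bounded perturbation theorem for groups gives $\|WD_\alpha W^{-1}\|\le e^{4|\alpha|}$.

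We also have $\sum_s\|WM_sy\|^2=\|Wy\|^2$. Apply these two facts factor by factor, choosing the sign for which $W$ is larger on the range of $P'$. ∎

## 3. Main Results

We first define the initial laws used in the lower bound. Fix any unit vector $\chi$ and any $0<\delta\le1$. Let $\zeta_n$ be independent standard complex Gaussian variables, and let $\mu$ be the law of $\psi_0=\xi/\|\xi\|$, where
$$\xi=\chi+\sum_{n\ge0}w_n\zeta_n|n\rangle,\qquad w_n=\delta\,e^{-\ln^2(n+1)}.$$

**Remark 3.1.** The law $\mu$ concentrates at $\chi$ as $\delta\to0$. If $\chi$ is a Fock state or a coherent state, all photon-number moments have finite $\mu$-expectation, by Cauchy–Schwarz and $\mathbb E\|\xi\|^{-4}<\infty$. In particular $\mathbb E_\mu[V]<\infty$ for the Lyapunov function of [2].

We use the following assumptions.

- **A1.** The number $\phi/\pi$ is irrational.
- **A2.** The $p_n$ are pairwise distinct, and there are $c_0>0$ and $\tau\ge1$ with $|p_n-p_{\bar n}|\ge c_0(n+1)^{-\tau}$ for all $n\neq\bar n$.

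**Remark 3.2.** A2 implies A1. We have
$$p_m-p_n=-\sin((m-n)\phi)\sin(2\theta+(m+n)\phi).$$
By the Borel–Cantelli lemma, A2 therefore holds for every $\theta$ and almost every $\phi$. For $\theta=\pi/4-\bar n\phi$, it holds whenever $\phi/\pi$ is an algebraic irrational.

**Theorem 3.1.**

*(a) Assume A1. For $\mu$-almost every $\psi_0$, every feedback satisfies, with probability one,*
$$\limsup_{k\to\infty}h(k^\lambda)\,\varepsilon_k=\infty\quad\text{for all }\lambda>1.$$

*(b) Assume A2, and let $0<\lambda<1$ and $\bar\alpha>0$. There is a randomized output feedback with $|\alpha_k|\le\bar\alpha$ such that, for every unit vector $\psi_0$, with probability one,*
$$\lim_{k\to\infty}h(k^\lambda)\,\varepsilon_k=0.$$

The exceptional set of initial states in (a) does not depend on the feedback.

Part (a) follows from a quantitative trade-off. Let $\mathcal D$ be the set of $q\ge1$ for which $|\phi/\pi-p/q|<q^{-2}$ for some $p$ coprime to $q$. Under A1 this set is infinite, by Dirichlet's theorem.

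**Theorem 3.2.** *Assume A1. For $\mu$-almost every $\psi_0$ and every feedback, the following holds almost surely on the event $\sum\varepsilon_k<\infty$. There are $j_0,q_0$, depending on the trajectory, such that for all $q\in\mathcal D$ with $q\ge q_0$ and all $j_0\le j\le k\le q^{1/4}$,*
$$|\alpha_i|\le q^{-2}\ \text{ for all } j<i\le k\quad\Longrightarrow\quad\varepsilon_k\ge q^{-3(j+\ln q)}.$$

### 3.1 Overview of Proof

This subsection is informal. Under A1 there are photon numbers $m$, polynomially large in $k$, whose outcome statistics cannot be told from those of $\bar n$ in $k$ steps. We call them *aliases*. Their population falls quickly only while pulses move it to neighbouring photon numbers. This takes pulses of size about $m^{-1/2}$.

A pulse of size $\alpha$ also creates infidelity of order $\alpha^2$. So a trajectory with $\varepsilon_i\approx1/f(i)$ can act on these aliases only until a time $j$ with $f(j)\approx k^{O(1)}$. By then it has reduced their population by a factor roughly exponential in $j$, and the remainder is still present at time $k$. Thus $f(k)\lesssim e^j$. Ignoring powers, this says $f(f(j))\lesssim e^j$.

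A controller that knows $\psi_0$ might try to cancel the aliases by interference. Lemma 3.3 rules this out, because there are many more aliases than pulses. Lemmas 3.4 and 3.5 then make the argument above rigorous.

For (b), Lemmas 3.6 and 3.7 show that slowly decreasing random pulses attain this balance. Lemma 3.8 and a restart rule make the convergence global.

### 3.2 Proof of the Lower Bound

In this subsection $d=\lceil q^{3/4}\rceil$.

**Lemma 3.3.** *For almost every $\xi$, the following holds for all large integers $q$. Let $k\le q^{1/4}$, and form $K_k$ from any outcomes and any pulses in $[-q,q]$. If $\sigma:=\sigma_d(\Pi P_{<q}K_kP_{<2q})\ge e^{-q^{1/3}}$, then*
$$\|\Pi K_k\xi\|\ge w_{2q}\,\sigma/2.$$

*Proof.* Put $A=\Pi P_{<q}K_k$. We have
$$\|aM_su\|\le\|au\|,\qquad\|aD_\alpha u\|\le\|au\|+|\alpha|\|u\|,\qquad\|a^\dagger u\|\le\|au\|+\|u\|.$$
Apply the factors of $K_k^\dagger$ successively to a unit vector in the range of $P_{<q}$. Every intermediate vector $u$ then satisfies $\|(a^\dagger-a)u\|\le2(\sqrt q+kq)+1$. Hence, for large $q$, changing each pulse by at most $\Delta$ within $[-q,q]$ changes $A$ by at most $q^2\Delta$ in norm.

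Take $\Delta=e^{-2q^{1/3}}$ and round the pulses towards zero to multiples of $\Delta$. Over all lengths, outcomes and pulses, this produces at most $\exp(3q^{7/12})$ operators $A'$.

Fix one of them and put $\sigma'=\sigma_d(A'P_{<2q})$. The Gaussian vector $A'\xi$ has covariance at least $w_{2q}^2A'P_{<2q}A'^\dagger$. If $\sigma'>0$, its projection on the top $d$ eigenvectors of the covariance has density at most $(\pi w_{2q}^2\sigma'^2)^{-d}$. A ball of radius $t$ in $\mathbb C^d$ has volume $\pi^dt^{2d}/d!$. Therefore
$$\mathbb P\big(\|A'\xi\|<w_{2q}\sigma'\big)\le1/d!,$$
and this bound is trivial if $\sigma'=0$.

The series $\sum_q\exp(3q^{7/12})/d!$ converges. So, almost surely, none of these events occurs for large $q$. In that case
$$\|\Pi K_k\xi\|\ge\|A\xi\|\ge w_{2q}(\sigma-q^2\Delta)-q^2\Delta\|\xi\|.$$
Since $q^2\Delta=o(w_{2q}e^{-q^{1/3}})$, the claim follows. ∎

Let $\kappa$ be the smallest nonzero number among $|M_g(\bar n)|$ and $|M_e(\bar n)|$.

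**Lemma 3.4.** *Fix any initial state and any feedback. Almost surely on $\{\sum\varepsilon_k<\infty\}$, there are finite $j_0$ and $C$ such that, for all $t>i\ge j_0$, we have $M_{s_t}(\bar n)\ne0$ and*
$$|\alpha_t|\le C(\sqrt{\varepsilon_{t-1}}+\sqrt{\varepsilon_t}),\tag{3}$$
$$\prod_{m=i+1}^t\|R_m\psi_{m-1}\|\le C,\tag{4}$$
$$\|R_{i+1}\cdots R_t\|\le Ct^2.\tag{5}$$

*Proof.* We have $\|M_s\psi_{t-1}\|^2\le M_s(\bar n)^2+\varepsilon_{t-1}$. By the conditional Borel–Cantelli lemma, outcomes with $M_s(\bar n)=0$ occur only finitely often on the stated event. After the last of them, $\|R_t\psi_{t-1}\|^2\le1+\varepsilon_{t-1}/\kappa^2$. This gives (4).

For large $t$, the infidelity just after measurement $t$ is at most $2\varepsilon_{t-1}/\kappa^2$. The triangle inequality for the trace distance then gives
$$\sqrt{1-|\langle\bar n|D_{\alpha_t}|\bar n\rangle|^2}\le C(\sqrt{\varepsilon_{t-1}}+\sqrt{\varepsilon_t}).$$
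The function $\alpha\mapsto\langle\bar n|D_\alpha|\bar n\rangle$ is the characteristic function of a density with variance $2\bar n+1$. So the left side is at least $c\min(|\alpha_t|,1)$. As $\varepsilon_t\to0$, we obtain (3).

For a word $\mathbf s$ of length $L$, let $M_{\mathbf s}$ be the product of its measurement operators. Then
$$\sum_{\mathbf s}\|M_{\mathbf s}\|^2\le\sum_{m=0}^L\ \max_{0\le p\le1}\binom Lm p^m(1-p)^{L-m}\le L+1.$$
Given the seed and the first $i$ outcomes, the word $\mathbf s=(s_{i+1},\dots,s_t)$ has probability $\mathsf P(\mathbf s)=\prod_{m=i+1}^t\|M_{s_m}\psi_{m-1}\|^2$. Hence the event $\|M_{\mathbf s}\|^2>t^4\mathsf P(\mathbf s)$ has probability at most $(t+1)/t^4$.

This bound is summable over all pairs $0\le i<t$. Thus, almost surely, $\|M_{\mathbf s}\|\le t^2\sqrt{\mathsf P(\mathbf s)}$ for all large $t$ and all $i<t$. Dividing by $\prod_m|M_{s_m}(\bar n)|$ and using (4) gives (5). ∎

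**Lemma 3.5.** *Assume A1, and fix a trajectory with the properties in Lemma 3.4. There is $c_1>0$ such that the following holds for all large $q\in\mathcal D$. If $j_0\le j\le k\le q^{1/4}$ and $|\alpha_i|\le q^{-2}$ for $j<i\le k$, then*
$$\sigma_d(\Pi P_{<q}K_kP_{<2q})\ge c_1\gamma\,(2q)^{-j}\ge e^{-q^{1/3}},\qquad\gamma=\prod_{i=j+1}^k|M_{s_i}(\bar n)|.$$

*Proof.* Constants may depend on the trajectory, but not on $q,j,k$. Take $c_1=e^{-2\pi/\kappa}/4$. The second inequality follows from $\gamma\ge\kappa^k$ and $k\le q^{1/4}$.

*Step 1: two counts.* Let $\mathcal A$ be the set of $0\le m<q$ with $m\ne\bar n$ and $\|(m-\bar n)\phi/\pi\|_{\mathbb Z}\le q^{-1/4}$. For $q>\bar n$, replacing $\phi/\pi$ by $p/q$ changes this distance by less than $1/q$. As $(m-\bar n)p$ runs through all residues modulo $q$, we get $|\mathcal A|\ge2q^{3/4}-4$. For $m\in\mathcal A$,
$$|M_s(m)|\ge|M_s(\bar n)|-\pi q^{-1/4}.\tag{6}$$

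Call $n<2q$ *small for $s$* if $|M_s(n)|<1/q$. For a suitable real $y_s$ we have $|M_s(n)|\ge2\|n\phi/\pi+y_s\|_{\mathbb Z}$. So a small $n$ satisfies $\|np/q+y_s\|_{\mathbb Z}<5/(2q)$. At most five residues qualify, and hence at most ten integers are small for $s$.

*Step 2: backward evolution.* Let $v$ be a unit vector in the span of $\{|m\rangle:m\in\mathcal A\}$. Define $v_k=v$ and $v_{i-1}=M_{s_i}D_{-\alpha_i}v_i$, so that $v_0=K_k^\dagger v$. By (3) the pulses of the trajectory are bounded, so their total amplitude up to time $k$ is $O(q^{1/4})$. Lemma 2.2 gives
$$\|P_{\ge2q}v_i\|\le e^{-\sqrt q/3},\qquad\|P_{\ge2q}D_{-\alpha_i}v_i\|\le e^{-\sqrt q/3}.\tag{7}$$

*Step 3: the steps after $j$.* For $j\le i\le k$, put $u_i=v_i/\prod_{t=i+1}^kM_{s_t}(\bar n)$, and let $B=\max_i\|u_i\|$. By (7), $\|P_{\ge2q}u_i\|\le e^{-\sqrt q/4}$. Backward induction gives
$$u_i=R_{i+1}\cdots R_kv+\sum_{t=i+1}^kR_{i+1}\cdots R_t(D_{-\alpha_t}-I)u_t.$$
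By (5), each product of the $R$'s has norm at most $Cq^{1/2}$. By (1), the sum therefore has norm at most
$$q^{1/4}\cdot Cq^{1/2}\big(2q^{-2}\sqrt{2q}\,B+2e^{-\sqrt q/4}\big)=O(q^{-3/4})B+o(1).$$
It follows first that $B=O(q^{1/2})$, and then that the sum is $o(1)$. By (6),
$$\|R_{j+1}\cdots R_kv\|\ge(1-\pi q^{-1/4}/\kappa)^k\ge4c_1.$$
Thus $\|v_j\|\ge2c_1\gamma$ for every such $v$.

*Step 4: the first $j$ steps.* Require $\langle n|D_{-\alpha_i}v_i\rangle=0$ whenever $1\le i\le j$ and $n$ is small for $s_i$. These are at most $10j$ linear conditions on $v$. They leave a subspace of dimension at least $|\mathcal A|-10j\ge d$. For unit vectors in this subspace, (7) gives
$$\|v_{i-1}\|\ge q^{-1}\big(\|v_i\|-e^{-\sqrt q/3}\big),\qquad1\le i\le j.$$
Since $c_1\gamma(2q)^{-j}\ge e^{-q^{1/3}}\ge e^{-\sqrt q/3}$, backward induction yields $\|v_i\|\ge2c_1\gamma(2q)^{i-j}$ for $0\le i\le j$. Using (7) once more,
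$$\|P_{<2q}K_k^\dagger v\|\ge c_1\gamma(2q)^{-j}.$$
As $v=\Pi P_{<q}v$, the min–max principle completes the proof. ∎

*Proof of Theorem 3.2.* Take $\xi$ as in Lemma 3.3 and a trajectory as in Lemma 3.4. Its pulses lie in $[-q,q]$ for large $q$. Lemmas 3.3 and 3.5 give
$$\|\Pi K_k\xi\|\ge\tfrac12c_1w_{2q}\gamma(2q)^{-j}.$$
By (4), $\|K_k\xi\|=\|\xi\|\prod_{i\le k}\|M_{s_i}\psi_{i-1}\|\le C\gamma\|\xi\|$. Hence, for large $q$,
$$\varepsilon_k\ge c\,w_{2q}^2(2q)^{-2j}\ge q^{-3(j+\ln q)}.\qquad∎$$

*Proof of Theorem 3.1(a).* Suppose a trajectory satisfies $\varepsilon_i\le C/h(i^\lambda)$ for all $i$, with some $C$ and some $\lambda>1$. By Lemma 2.1, $\sum\varepsilon_i<\infty$. So Lemma 3.4 and Theorem 3.2 apply, outside a null set that does not depend on $C$ or $\lambda$.

For large $q\in\mathcal D$, take
$$k=\lfloor q^{1/4}\rfloor,\qquad j=\lceil\ell(Cq^5)^{1/\lambda}\rceil=\ell(q)^{1/\lambda+o(1)}.$$
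Then $j_0\le j\le k$, and $\varepsilon_i\le q^{-5}$ for $i\ge j$. By (3), $|\alpha_i|\le q^{-2}$ for $i>j$. Theorem 3.2 and Lemma 2.1 now give
$$\ell(q)^{1+o(1)}=\ell(k^\lambda)-\ln C\le-\ln\varepsilon_k\le3(j+\ln q)\ln q=\ell(q)^{1/\lambda+o(1)}.$$
This is impossible for $\lambda>1$. ∎

### 3.3 Properties of the Random Pulses

A *block of amplitude $\beta$* consists of $L+2$ steps. Its $L$-th pulse is uniform on $[-\beta,\beta]$, and its other pulses are zero.

We work with a reference law $\mathbb Q$. Under $\mathbb Q$ the outcomes are independent of each other and of the pulses, and $s$ has probability $M_s(\bar n)^2$. Put
$$\Phi_k=D_{\alpha_k}R_k\cdots D_{\alpha_1}R_1.$$
Since $\mathbb E_{\mathbb Q}R_i^2\le I$, both $\|\Phi_kx\|^2$ and $\|\Phi_kx\|$ are $\mathbb Q$-supermartingales.

**Lemma 3.6.** *Assume A1. There are $L$, $C_0$ and $\varrho<1$ such that one block of amplitude $\beta\le1/10$ satisfies*
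$$\mathbb E_{\mathbb Q}\|\Phi_{L+2}x\|\le\varrho\|x\|\quad\text{whenever }x=P_{\ge r}x\text{ and }\beta\sqrt r\ge C_0.$$

*Proof.* Let $\|x\|=1$. Let $\mathsf P$ be the physical law of the $L+2$ outcomes from the state $x$, averaged over the pulse $\alpha$. Let $\mathsf Q$ be their reference law. Jensen's inequality gives $\mathbb E_{\mathbb Q}\|\Phi_{L+2}x\|\le\sum\sqrt{\mathsf P\mathsf Q}$. By (2), it suffices to separate $\mathsf P$ from $\mathsf Q$.

Code the last two outcomes as $y,y'\in\{\pm1\}$, with $+1$ for $g$. Put
$$Z=M_g^2-M_e^2=\cos(2\theta+2\phi N),\qquad z=\langle\bar n|Z|\bar n\rangle,\qquad f=(y-z)(y'-z).$$
Then $|f|\le4$ and $\mathbb E_{\mathsf Q}f=0$. Also $\mathbb E_{\mathsf P}f=\mathrm{Tr}\{(Z-z)^2\rho'\}$, where $\rho'$ is the mean state just after the pulse. Expanding the square gives
$$\mathbb E_{\mathsf P}f\ge\tfrac12-\tfrac12|I_{4\phi}|-2|I_{2\phi}|,\qquad I_\omega=\mathrm{Tr}\{e^{i\omega N}\rho'\}.\tag{8}$$

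Let $U=e^{i\phi N}$. One averaged measurement maps $\rho$ to $\frac12(U\rho U^\dagger+U^\dagger\rho U)$. So $L$ of them map $\rho$ to $\sum_t\pi_tU^t\rho U^{-t}$, where $(\pi_t)$ is the law of simple random walk at time $L$. Note that $\sum_t\pi_t^2\le L^{-1/2}$.

Fix $\omega\in\{2\phi,4\phi\}$. The Weyl relations give
$$U^{-t}D_{-\alpha}e^{i\omega N}D_\alpha U^t=e^{i\alpha^2\sin\omega}e^{i\omega N}e^{i\alpha X_t},$$
where $X_t=-i(\eta_ta^\dagger-\bar\eta_ta)$ and $\eta_t=(1-e^{-i\omega})e^{-it\phi}$. The average of $e^{i\alpha X_t}$ is the self-adjoint contraction $G_t=\sin(\beta X_t)/(\beta X_t)$. Hence
$$|I_\omega|\le\beta^2+\Big\|\sum_t\pi_tG_tx\Big\|.$$

Let $t\ne t'$. We compute on Schwartz vectors, which the $G_t$ preserve. We have $\|X_tG_t\|\le1/\beta$. The commutator $[X_{t'},X_t]$ is a scalar of modulus at most $8$, so $\|[X_{t'},G_t]\|\le8\beta$. Thus both $X_tG_tG_{t'}$ and $X_{t'}G_tG_{t'}$ have norm at most $2/\beta$.

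By A1, $\eta_t$ and $\eta_{t'}$ are linearly independent over $\mathbb R$, so $a$ is a linear combination of $X_t$ and $X_{t'}$. Therefore $\|aG_tG_{t'}\|\le C_L/\beta$ for $|t|,|t'|\le L$, where $C_L$ depends only on $L$ and $\phi$. Since $\|P_{\ge r}u\|\le r^{-1/2}\|au\|$, we get $|\langle x|G_tG_{t'}x\rangle|\le C_L/(\beta\sqrt r)$. Consequently
$$|I_\omega|\le\beta^2+\big(L^{-1/2}+C_L/C_0\big)^{1/2}.$$

Choose $L$, and then $C_0$, so that this is at most $1/10$ for both values of $\omega$. By (8), $\mathbb E_{\mathsf P}f\ge1/4$, so $\sum|\mathsf P-\mathsf Q|\ge1/16$. We may take $\varrho=(1-2^{-10})^{1/2}$. ∎

Fix $0<\nu<1$. The *locking sequence* consists of independent blocks $b=1,2,\dots$ with amplitudes
$$\beta_b=\beta_0/h(b^\nu).$$
Here $0<\beta_0\le1$ is chosen so that
$$S:=\sum_{b\ge1}\beta_b\le\min\Big(\bar\alpha,\ \frac1{10\sqrt{2\bar n+1}}\Big).\tag{9}$$

**Lemma 3.7.** *Assume A2 and apply the locking sequence. For every $x\in\mathcal H$ and every $0<\lambda<\nu$, we have $h(k^\lambda)\|\Pi\Phi_kx\|^2\to0$, $\mathbb Q$-almost surely.*

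*Proof.* Let $\|x\|=1$ and let $k$ be large. Put $r=\lceil k^{1/(4\tau)}\rceil$ and $\vartheta=2e^{-\sqrt r}$. Split $x$ into $x^+=P_{\ge4r}x$ and $x^-=P_{<4r}x$. Lemma 2.2, applied conditionally on the pulses, and Cauchy–Schwarz give, for every $i$,
$$\mathbb E_{\mathbb Q}\|P_{<r}\Phi_ix^+\|\le\vartheta,\qquad\mathbb E_{\mathbb Q}\|P_{\ge9r}\Phi_ix^-\|\le\vartheta.\tag{10}$$
The same bounds hold with $R_i\Phi_{i-1}$ in place of $\Phi_i$.

*High photon numbers.* The condition $\beta_b\sqrt r\ge C_0$ holds for the first $J$ blocks, where
$$J=\big\lfloor\ell(\beta_0\sqrt r/C_0)^{1/\nu}\big\rfloor=\ell(k)^{1/\nu+o(1)}.$$
These blocks end before time $k$. Put $m_b=\mathbb E_{\mathbb Q}\|\Phi_{b(L+2)}x^+\|$. Splitting at photon number $r$ before each block, Lemma 3.6 and (10) give $m_b\le\varrho m_{b-1}+\vartheta$ for $b\le J$. Therefore
$$\mathbb E_{\mathbb Q}\|\Phi_kx^+\|\le\varrho^J+\vartheta/(1-\varrho).\tag{11}$$

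*Low photon numbers.* With $k'=\lfloor k/2\rfloor$, write
$$\Phi_kx^-=R_k\cdots R_{k'+1}\Phi_{k'}x^-+\sum_{i=k'+1}^kR_k\cdots R_{i+1}(D_{\alpha_i}-I)R_i\Phi_{i-1}x^-.$$
Since $\lambda<\nu$, all pulses after time $k'$ have size at most $1/h(k^\lambda)$. By (1) and (10), the sum has mean norm at most
$$k\big(6\sqrt r/h(k^\lambda)+2\vartheta\big).\tag{12}$$
For $n<9r$ with $n\ne\bar n$, (2) and A2 give
$$\mathbb E_{\mathbb Q}|\langle n|R_i|n\rangle|=\sum_s|M_s(n)M_s(\bar n)|\le\sqrt{1-(p_n-p_{\bar n})^2}\le e^{-cr^{-2\tau}}.$$
Using independence, and (10) for the remaining $n$, we obtain
$$\mathbb E_{\mathbb Q}\|\Pi R_k\cdots R_{k'+1}\Phi_{k'}x^-\|\le9r\,e^{-c\sqrt k}+\vartheta.\tag{13}$$

*Summation.* By Lemma 2.1, each of $\varrho^J$, $\vartheta$ and $e^{-c\sqrt k}$ is eventually below $e^{-\ell(k)}=1/h(k)$. For $\varrho^J$ this uses $\nu<1$. So (11)–(13) give $\mathbb E_{\mathbb Q}\|\Pi\Phi_kx\|\le k^2/h(k^\lambda)$ for large $k$. As $h$ grows faster than every power,
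$$\sum_kh(k^\lambda)^{1/2}\,\mathbb E_{\mathbb Q}\|\Pi\Phi_kx\|<\infty.$$
Hence $h(k^\lambda)^{1/2}\|\Pi\Phi_kx\|\to0$ almost surely. ∎

### 3.4 Proof of Convergence

A *plan* is a rule that, for a fixed finite number of steps, chooses each pulse in $\{0,\bar\alpha\}$ from the outcomes seen so far. There are countably many plans. A plan *succeeds* if $\langle\bar n|\rho_k|\bar n\rangle>1/2$ at some time $k\ge0$ during its execution.

**Lemma 3.8.** *Assume A2. From every density operator, some plan succeeds with probability greater than $1/2$.*

*Proof.* The success probability of a plan is a finite sum of nonnegative continuous functions of $\rho$, each multiplied by the indicator of an open set. It is thus lower semi-continuous in trace norm. So is its supremum $u(\rho)$ over all plans. Concatenating plans shows that $u(\rho)\ge\mathbb E\,u(\rho_1)$ for either choice of the first pulse. Write $u_n=u(|n\rangle\langle n|)$.

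With zero pulses, the outcomes are a mixture of independent sequences with parameters $p_n$ and weights $\langle n|\rho|n\rangle$. The diagonal of $\rho_k$ is the posterior law of $n$. The $p_n$ are distinct, so the infinite record determines $n$. By martingale convergence, $\rho_k\to|n\rangle\langle n|$ with probability $\langle n|\rho|n\rangle$ (compare [3]).

Fatou's lemma now gives $u(\rho)\ge\sum_n\langle n|\rho|n\rangle u_n$. Applying this after one pulse from $|m\rangle$, we get
$$u_m\ge\sum_n\Theta_{mn}u_n,\qquad\Theta_{mn}=|\langle n|D_{\bar\alpha}|m\rangle|^2.$$

The stochastic matrix $\Theta$ is symmetric. It is irreducible because $\Theta_{0n}>0$ for all $n$. From $D_{-\alpha}ND_\alpha=N+\alpha(a+a^\dagger)+\alpha^2$ we get
$$\sum_n\Theta_{mn}(n-m)^2=(2m+1)\bar\alpha^2+\bar\alpha^4.$$

An irreducible reversible chain is recurrent if there are finitely supported functions $f$ with $f(0)=1$ and arbitrarily small Dirichlet energy [14, Theorem 2.12]. Following the logarithmic weights of [2], take $f(n)=(1-\ln(n+1)/\ln r)_+$. Its energy is
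$$\sum_{m<n}\Theta_{mn}(f(m)-f(n))^2\le\sum_{m<r}\frac{(2m+1)\bar\alpha^2+\bar\alpha^4}{(m+1)^2\ln^2r}=O(1/\ln r).$$
So $\Theta$ is recurrent, and the bounded superharmonic function $u_n$ is constant. Since $u_{\bar n}=1$, we conclude that $u\equiv1$. ∎

We now define the feedback. Given $\lambda<1$, choose $\lambda<\lambda'<\nu<1$. The controller computes the filter
$$\hat\rho_k=\frac{K_k\hat\rho_0K_k^\dagger}{\mathrm{Tr}\{K_k\hat\rho_0K_k^\dagger\}},\qquad\hat\rho_0=\sum_n2^{-n-1}|n\rangle\langle n|.$$
The denominator is positive, because each $M_s$ has a kernel of dimension at most one. The controller alternates between two modes, beginning with the first.

1. **Search.** Run the first plan, in a fixed enumeration, that succeeds from the current filter state with probability greater than $1/2$. Repeat as needed. Switch to the lock as soon as $\langle\bar n|\hat\rho_k|\bar n\rangle>1/2$.
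2. **Lock.** At the time $T$ of the switch, start a fresh locking sequence, and form $\Phi_k$ from steps $T+1,\dots,T+k$. Compute $\Lambda_k=\mathrm{Tr}\{\Phi_k\hat\rho_T\Phi_k^\dagger\}$, with $\Lambda_k=\infty$ if an outcome with $M_s(\bar n)=0$ occurs. Return to the search as soon as $\Lambda_k>4$.

This is a measurable output feedback with $|\alpha_k|\le\bar\alpha$.

*Proof of Theorem 3.1(b).* Let $\mathbb P_\rho$ be the law of the seed and outcomes when the true initial state is $\rho$. Put $\hat{\mathbb P}=\mathbb P_{\hat\rho_0}$. Under $\hat{\mathbb P}$ the filter is the true state, so every search ends almost surely, by Lemma 3.8.

*Step 1: some lock lasts forever.* Condition on the history up to the start $T$ of a lock. Let $F_k$ be the event that $\Lambda_1,\dots,\Lambda_k\le4$, and let $F=\bigcap_kF_k$. On $F_k$, the law of the first $k$ steps of the lock has density $\Lambda_k$ with respect to $\mathbb Q$. The process $\Lambda_k$ is a nonnegative $\mathbb Q$-supermartingale with $\Lambda_0=1$. Doob's inequality gives $\mathbb Q(F)\ge3/4$.

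Since $\langle\bar n|R_i=\langle\bar n|$, we have
$$\big\|\langle\bar n|(\Phi_i-\Phi_{i-1})\hat\rho_T^{1/2}\big\|\le\|(D_{-\alpha_i}-I)|\bar n\rangle\|\sqrt{\Lambda_i}\le|\alpha_i|\sqrt{(2\bar n+1)\Lambda_i},$$
with steps counted from $T$. On $F_k$, (9) therefore gives
$$\sqrt{\Lambda_k}\ge\big\|\langle\bar n|\Phi_k\hat\rho_T^{1/2}\big\|\ge2^{-1/2}-2S\sqrt{2\bar n+1}>\tfrac12.$$
Thus $\hat{\mathbb P}(F)=\lim_k\mathbb E_{\mathbb Q}[\Lambda_k\mathbf 1_{F_k}]\ge3/16$, whatever the history. It follows that $\hat{\mathbb P}$-almost surely some lock never ends.

*Step 2: decay during that lock.* The bound $\Lambda_k\le4$ gives $\hat{\mathbb P}(A\cap F)\le4\mathbb Q(A)$ for events $A$ depending on finitely many steps of the lock. By the monotone class theorem, it holds for all events $A$.

Fix a unit vector $\psi_0$ and apply Lemma 3.7 to $x=K_T\psi_0$, which is determined by the history. We conclude that, $\hat{\mathbb P}$-almost surely, some lock never ends and satisfies
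$$h(k^{\lambda'})\,\|\Pi\Phi_kK_T\psi_0\|^2\to0.\tag{14}$$

*Step 3: the true initial state.* For an output feedback, $\mathbb P_\rho$ is linear and monotone in $\rho$, and $|\mathbb P_\rho(A)-\mathbb P_{\rho'}(A)|\le\|\rho-\rho'\|_1$. If $\psi=P_{<r}\psi$ is a unit vector, then $|\psi\rangle\langle\psi|\le2^r\hat\rho_0$, so every $\hat{\mathbb P}$-null event is $\mathbb P_\psi$-null. By density this extends to all unit vectors. Hence the conclusion of Step 2 also holds $\mathbb P_{\psi_0}$-almost surely.

Under $\mathbb P_{\psi_0}$, given the history up to the start of any lock, the inverse likelihood ratio $\mathbf 1_{F_k}/\|\Phi_k\psi_T\|^2$ is a nonnegative supermartingale. It is therefore almost surely bounded. For the final lock, (14) then gives
$$\varepsilon_{T+k}=\frac{\|\Pi\Phi_k\psi_T\|^2}{\|\Phi_k\psi_T\|^2}=o\big(1/h(k^{\lambda'})\big).$$
Since $k^{\lambda'}\ge(T+k)^\lambda$ for large $k$, the theorem follows. ∎

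**Remark 3.3.** Pulses that die out quickly make the rate much worse. In the setting of Theorem 3.2, suppose the pulses eventually vanish or decay exponentially. We may then take $j=O(\ln q)$ and $k=\lfloor q^{1/4}\rfloor$. This gives $\varepsilon_k\ge\exp(-C\ln^2k)$ for infinitely many $k$.

**Remark 3.4.** Under A2, fix any law of the initial state. By Fubini's theorem, almost every value of the seed gives a deterministic output feedback that attains the rate in (b) for almost every initial state. For the law $\mu$, the threshold $\lambda=1$ is therefore also sharp among deterministic feedbacks.

## 4. Conclusion

Under the Diophantine assumption A2, the ideal photon box admits global almost sure convergence to any Fock state, at a rate common to all initial states. The rate $1/h(k^\lambda)$ is attainable for $\lambda<1$ and unattainable for $\lambda>1$. Under A1 alone, the exponential convergence of finite-dimensional models fails for every feedback, even from suitable initial states arbitrarily close to the target.

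These statements are asymptotic: their constants depend on the trajectory, and we give no bound on the duration of the search. The lower bound concerns $\mu$-almost every state, so special states, such as an exactly coherent one, may allow faster convergence. We have not settled the endpoint $\lambda=1$, or the attainable rate when A2 fails.
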